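\documentclass[]{article}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin = 1in]{geometry}
\usepackage[colorlinks=true, linkcolor=purple, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Truthful and Efficient Allocation of Bivalued Goods:\\ A Tight Weighted EFX Bound for Deterministic Two-Agent Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When valuations are additive and every good is worth $1$ or $k>1$ to each agent, Liu and Zhang (2026) compute an allocation that is weighted envy-free up to any good (WEFX) and fractionally Pareto optimal (fPO). We ask how much of this guarantee survives if agents can misreport their values. For two agents and every $k>1$, we prove that the best approximation of WEFX that a deterministic, truthful and Pareto optimal mechanism can guarantee for all weights is exactly $1/\sqrt{k}$. For suitable unequal weights, the lower bound holds for every number $n\geq 2$ of agents. It persists even if a small constant fraction of all goods may be removed to eliminate envy and small gains from lying are tolerated. The matching mechanism runs in polynomial time, is fPO, and is $k^{-(n-1)/n}$-WEFX for $n$ agents. For weighted equitability up to any good (WEQX), we show that the corresponding optimal factor for two agents is $1/k$.
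\end{abstract}

\section{Introduction}

The theory of fair division, which goes back to Steinhaus \cite{Steinhaus48}, asks how to share resources among people who value them differently. In most applications these values are known only to the participants. A fairness guarantee then refers to what they report, and it matters whether they have a reason to lie.

We consider a set $M$ of $m$ indivisible goods and $n$ agents with additive valuations and possibly different weights. The standard fairness notions are envy-freeness up to one good (EF1) \cite{Budish11} and up to any good (EFX) \cite{CaragiannisKMPSW19}, together with their weighted forms WEF1 \cite{ChakrabortyISZ21} and WEFX. Efficiency is measured by Pareto optimality (PO) or by the stronger fractional Pareto optimality (fPO).

These requirements are compatible for \emph{bivalued} goods, where all values lie in $\{1,k\}$. Amanatidis et al.~\cite{AmanatidisBFHV21} proved that EFX and PO allocations exist. Garg and Murhekar \cite{GargM21} and Bu et al.~\cite{BuLLLT24} studied the computation of EFX and fPO allocations. Recently, Liu and Zhang \cite{LiuZ26} found that the algorithm of \cite{GargM21} can run forever, and they gave a polynomial-time algorithm that is WEFX and fPO for all weights. They obtained the same result for weighted equitability up to any good (WEQX). We study whether truthfulness can be added to these two guarantees.

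Earlier work on truthfulness places bivalued goods between a positive and a negative case. For binary values, there are deterministic truthful mechanisms that are EF1 and PO, provided that unwanted goods may be discarded \cite{BabaioffEF21,HalpernPPS20}. Truthfulness of the Nash welfare rule on that domain extends to arbitrary weights \cite{SuksompongT22}. For unrestricted additive values, Amanatidis et al.~\cite{AmanatidisBCM17} characterized the deterministic truthful mechanisms that allocate all goods to two agents, and none of them is EF1 once $m\geq5$. Bu, Song and Tao \cite{BuST23} proved a related impossibility for cake cutting. Both proofs need more than two values.

Two results are closest to ours. Bu and Tao \cite{BuT24} gave a \emph{randomized} mechanism for bivalued goods and equal weights that is truthful in expectation, EF1 and PO. They also showed that, with three values, truthfulness and Pareto optimality rule out envy-freeness up to any fixed number of goods. Babaioff, Ezra and Feige \cite[Appendix F]{BabaioffEF21} showed that, for two agents with binary values, no deterministic truthful mechanism allocates all goods, maximizes welfare and is EFX. We know of no earlier impossibility for two positive values.

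We first show that, for two agents, deterministic truthfulness and PO force the sizes of the bundles to be independent of the reports. A single contested good then yields the following analogue of the result in \cite{BabaioffEF21}, which we prove in Appendix \ref{sec: counterexample}.

\begin{theorem}
\label{thm: counterexample}
Consider deterministic, truthful and PO mechanisms for two agents with values in $\{1,k\}$.
\begin{enumerate}
\item If $k>2$, then for every pair of weights there is an $m$ for which no such mechanism is WEFX.
\item If the weights are equal, $t\geq1$ is an integer and $m=t+2$, then no such mechanism is $\alpha$-WEFX with $\alpha>\max\{1/t,\,t/k\}$. For $k=t^2$ this bound equals $1/\sqrt{k}$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm: counterexample} leaves open that the conflict concerns only a few goods, or that it disappears when $k$ is close to $1$. Our main result excludes both possibilities for sufficiently unequal weights. In its statement, WEF$c$ allows $c$ goods to be removed from the envied bundle, and a mechanism is $\varepsilon$-truthful if no lie gains more than $\varepsilon$. The constant $w^*\approx 0.227$ is the root of $x+H(x)=1$ in $(0,1/2)$, where $H$ is the binary entropy function.

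\begin{theorem}
\label{thm: lower bound}
Let $k>1$, $n\geq 2$ and $1/\sqrt{k}<\alpha\leq 1$. There are weights for $n$ agents and a constant $\delta>0$ such that, for all $m\geq1$ and $c\leq\delta m$, no deterministic mechanism for $m$ goods with values in $\{1,k\}$ is PO, $\delta m$-truthful and $\alpha$-WEF$c$. When $n=2$ and $\alpha=1$, one may take any weights with $\min\{w_1,w_2\}<w^*$.
\end{theorem}

For example, with weights $1/5$ and $4/5$ and any fixed $k>1$, every deterministic truthful and PO mechanism leaves envy of $\Omega(m)$ goods on some instance. In particular, every deterministic algorithm with the WEFX and fPO guarantee of \cite{LiuZ26} can be manipulated.

The proof finds the bad instances by counting. An agent of small weight receives few goods, so she must receive the same bundle on exponentially many instances. From the goods on which these instances nearly agree, we construct two further instances, and the mechanism is unfair on one of them.

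For two agents the factor $1/\sqrt{k}$ is attained by a serial dictatorship whose quotas compensate the agent who chooses later.

\begin{theorem}
\label{thm: upper bound}
For $n$ agents with arbitrary weights and values in $\{1,k\}$, there is a deterministic polynomial-time mechanism that is truthful, fPO and $k^{-(n-1)/n}$-WEFX.
\end{theorem}

Determinism is essential in Theorem \ref{thm: lower bound}. For two agents with fixed weights and fixed $k$, randomization reduces the envy to $O(1)$ goods (Proposition \ref{prop: randomized}). Finally, a short argument settles the same question for equitability.

\begin{theorem}
\label{thm: WEQX}
For $n$ agents with arbitrary weights and values in $\{1,k\}$, there is a deterministic polynomial-time mechanism that is truthful, fPO and $(1/k)$-WEQX. For two agents with any weights, any $\alpha>1/k$ and all sufficiently large $m$, no deterministic truthful mechanism that allocates all goods is $\alpha$-WEQX.
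\end{theorem}

\paragraph{Paper Structure.} Section \ref{sec: pre} defines the model. Section \ref{sec: WEFX} proves Theorems \ref{thm: lower bound} and \ref{thm: upper bound} and discusses randomization. Section \ref{sec: WEQX} proves Theorem \ref{thm: WEQX}. Section \ref{sec: conclusion} lists the cases that remain open.

\section{Preliminaries}
\label{sec: pre}

Let $N=\{1,\ldots,n\}$ be the set of agents. Agent $i$ has a weight $w_i>0$, and the weights sum to $1$. Fix $k>1$ and write $d=k-1$. A \emph{type} is a set $A\subseteq M$ of \emph{liked} goods. An agent of type $A$ values the goods in $A$ at $k$ and the others at $1$, so her value for a bundle $S$ is
\[ v_A(S)=|S|+d\,|S\cap A|. \]
We denote the type of agent $i$ by $A_i$ and abbreviate $v_{A_i}$ to $v_i$. An \emph{allocation} $X=(X_1,\ldots,X_n)$ is an ordered partition of $M$. Since all values are positive, permitting unallocated goods would not enlarge the class of PO mechanisms.

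\begin{definition}[Fairness]
Let $0<\alpha\leq1$ and let $c\geq0$ be an integer. An allocation $X$ is
\begin{itemize}
\item \emph{$\alpha$-WEFX} if $v_i(X_i)/w_i\geq\alpha\, v_i(X_j\setminus\{e\})/w_j$ for all $i\neq j$ and all $e\in X_j$;
\item \emph{$\alpha$-WEF$c$} if for all $i\neq j$, some $S\subseteq X_j$ with $|S|\leq c$ satisfies $v_i(X_i)/w_i\geq\alpha\, v_i(X_j\setminus S)/w_j$;
\item \emph{$\alpha$-WEQX} if $v_i(X_i)/w_i\geq\alpha\, v_j(X_j\setminus\{e\})/w_j$ for all $i\neq j$ and all $e\in X_j$.
\end{itemize}
\end{definition}
We omit $\alpha$ when it equals $1$. An $\alpha$-WEFX allocation is $\alpha$-WEF$c$ for every $c\geq1$.

\begin{definition}[Efficiency]
An allocation is \emph{PO} if no other allocation makes some agent better off and no agent worse off. It is \emph{fPO} if this remains true when the other allocation may divide goods.
\end{definition}

We certify efficiency by the following standard fact.

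\begin{lemma}
\label{lem: fPO}
Let $\beta_1,\ldots,\beta_n>0$. If $X$ gives each good $e$ to an agent who maximizes $\beta_iv_i(e)$, then $X$ is fPO.
\end{lemma}
\begin{proof}
Such an $X$ maximizes $\sum_i\beta_iv_i(X_i)$ over all fractional allocations, and a Pareto improvement would increase this sum.
\end{proof}

\paragraph{Mechanisms.} The sets $N$ and $M$, the weights and $k$ are public. A \emph{deterministic mechanism} maps each profile of reported types to an allocation, without payments. It has a fairness or efficiency property if every output has that property for the reported types.

\begin{definition}[Truthfulness]
A mechanism is \emph{$\varepsilon$-truthful} if, whatever the others report, no agent can raise her true value by more than $\varepsilon$ by reporting a different type. It is \emph{truthful} if it is $0$-truthful.
\end{definition}

\paragraph{Entropy.} Let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$ and
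\[ \varphi(x)=x+H(x). \]
On $[0,1/2]$ the function $\varphi$ is continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(w^*)=1$. We use two standard consequences of the subadditivity of entropy \cite{CoverT06}. First, for $x\leq1/2$, the set $M$ has at most $2^{H(x)m}$ subsets of size at most $xm$. Second, if $\mathcal{B}$ is a nonempty family of subsets of $M$ and $\pi(e)$ is the fraction of its members that contain $e$, then
\begin{equation}
\label{eq: entropy}
\log_2|\mathcal{B}|\leq\sum_{e\in M}H(\pi(e)).
\end{equation}

\section{Truthfulness and WEFX}
\label{sec: WEFX}

The first two subsections prove Theorem \ref{thm: lower bound}. The third gives the matching mechanism, and the fourth treats randomization.

\subsection{Regular Rules and Fixed Quotas}

The lower bound is an argument about agents $1$ and $2$. To handle further agents and approximate truthfulness at once, we work with two-agent rules that have an error parameter $\ell$. The case $\ell=0$ already contains all the ideas.

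\begin{definition}[Regular Rules]
Let $F$ assign disjoint bundles $F_1(A,B),F_2(A,B)\subseteq M$ to each pair of types, where agent $1$ reports $A$ and agent $2$ reports $B$. For a real number $\ell\geq0$, we call $F$ \emph{$\ell$-regular} if the following hold at every profile.
\begin{enumerate}
\item[(R1)] At most $\ell$ goods lie outside the two bundles.
\item[(R2)] Neither agent can gain more than $\ell$ by changing her report.
\item[(R3)] No exchange of one good for one good makes one agent better off without making the other worse off.
\end{enumerate}
\end{definition}

A deterministic truthful and PO mechanism for two agents is $0$-regular. In the observation and lemmas of this subsection and the next, $F$ is an $\ell$-regular rule. The definition is symmetric in the two agents, so their roles may be exchanged in each statement.

\begin{observation}
\label{obs: exchange}
Let $Y=F_1(A,B)$. Then $|(A\setminus B)\setminus Y|\leq\ell$ or $Y\subseteq A\setminus B$.
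\end{observation}
\begin{proof}
Suppose that both alternatives fail. By (R1), agent $2$ holds some $e'\in A\setminus B$, while agent $1$ holds some $e\notin A\setminus B$. Exchanging them hurts nobody, since $e'$ is worth $k$ to agent $1$ and $1$ to agent $2$. If $e\notin A$, agent $1$ gains. Otherwise $e\in B$, and agent $2$ gains. This contradicts (R3).
\end{proof}

The next lemma lets an agent protect a bundle by reporting that she likes exactly that bundle. Tailoring a report to a bundle already obtained is a familiar step in such proofs; see, e.g., \cite{AmanatidisBCM17,BuST23}. Note that the conclusion is measured in the valuation of the \emph{other} agent.

\begin{lemma}
\label{lem: protect}
Suppose that $U\subseteq M$ satisfies $|U\setminus F_1(A,B)|\leq\ell$. Then, for every type $B'$,
\[ v_B(F_1(U,B'))\geq v_B(U)-4k\ell. \]
\end{lemma}
\begin{proof}
Let $U'=F_1(U,B)$. Agent $1$ of type $U$ could report $A$, so (R2) gives
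\[ k|U\cap U'|+|U'\setminus U|=v_U(U')\geq k(|U|-\ell)-\ell. \]
Every good is worth between $1$ and $k$ to type $B$. Therefore
\[ v_B(U')-v_B(U)\geq|U'\setminus U|-k|U\setminus U'|\geq-(k+1)\ell, \]
and so $v_B(F_2(U,B))\leq v_B(M)-v_B(U)+(k+1)\ell$. Agent $2$ of type $B$ could report $B'$, so (R2) gives
\[ v_B(F_2(U,B'))\leq v_B(M)-v_B(U)+(k+2)\ell. \]
By (R1), the goods outside the two bundles at $(U,B')$ are worth at most $k\ell$. Hence $v_B(F_1(U,B'))\geq v_B(U)-(2k+2)\ell\geq v_B(U)-4k\ell$.
\end{proof}

\begin{lemma}
\label{lem: quotas}
Let $q_i=|F_i(\emptyset,\emptyset)|$. Then $\bigl||F_i(A,B)|-q_i\bigr|\leq6k\ell$ for all types $A,B$ and $i\in\{1,2\}$.
\end{lemma}
\begin{proof}
Let $U=F_1(A,B)$ and $Y=F_1(U,\emptyset)$. Type $\emptyset$ values a bundle by its size, so $|Y|\leq q_1+\ell$ by (R2). By Observation \ref{obs: exchange}, either $|U\setminus Y|\leq\ell$ or $Y\subseteq U$. In the second case, Lemma \ref{lem: protect} gives
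\[ |U\setminus Y|\leq v_B(U)-v_B(Y)\leq4k\ell. \]
In both cases $|U|\leq|Y|+4k\ell\leq q_1+5k\ell$. By symmetry, $|F_2(A,B)|\leq q_2+5k\ell$. Since $q_1+q_2\leq m$, (R1) yields $|U|\geq m-\ell-q_2-5k\ell\geq q_1-6k\ell$. The lower bound for agent $2$ is symmetric.
\end{proof}

Taking $\ell=0$ gives a structural result that involves no fairness assumption.

\begin{corollary}
\label{cor: quotas}
In a deterministic truthful and PO mechanism for two agents with values in $\{1,k\}$, the number of goods that each agent receives does not depend on the reports.
\end{corollary}

\subsection{The Counting Argument}

We now examine the $2^m$ profiles in which the two agents report the same type.

\begin{definition}[Classes]
For $C\subseteq U\subseteq M$, let
\[ \mathcal{B}(U,C)=\{B\subseteq M: F_1(B,B)=U\text{ and }B\cap U=C\}. \]
The nonempty families of this form are called \emph{classes}. Fix $0<\eta<1/2$. Given a class, let $\pi(e)$ be the fraction of its members that contain $e$, and define
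\[ \Gamma=\{e:\pi(e)\geq1-\eta\},\qquad \Lambda=\{e:\pi(e)>\eta\},\qquad y=|U|+d|C|. \]
\end{definition}

The classes partition the set of all types. The sets $\Gamma$ and $\Lambda$ are approximate versions of the intersection and the union of a class. They satisfy $\Gamma\subseteq\Lambda$ and $\Gamma\cap U=\Lambda\cap U=C$. Every member $B$ of the class has $v_B(U)=y$.

\paragraph{The Properties of a Class.} The next lemma is the key step. It produces one profile at which agent $2$ thinks that agent $1$ has received at least about $y$, and another at which agent $1$ thinks that she has received at most about $y$.

\begin{lemma}
\label{lem: two profiles}
Let $\mathcal{B}=\mathcal{B}(U,C)$ be a class, $V=M\setminus U$ and $E=20k^2\ell/\eta$. Then
\begin{enumerate}
\item $v_\Gamma(F_1(U,\Gamma))\geq y-E$;
\item $v_\Lambda(F_1(\Lambda,V))\leq y+E$.
\end{enumerate}
\end{lemma}
\begin{proof}
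By Lemma \ref{lem: quotas}, every bundle $Y$ that agent $1$ can receive satisfies $\bigl||Y|-|U|\bigr|\leq12k\ell$.
\begin{enumerate}
\item Let $Y=F_1(U,\Gamma)$ and $Y'=Y\setminus(U\setminus C)$. Since $U\setminus\Gamma=U\setminus C$, Observation \ref{obs: exchange} shows that $Y$ contains all but at most $\ell$ goods of $U\setminus C$, or else $Y'=\emptyset$. In either case,
\begin{equation}
\label{eq: size of Y}
|Y'|\leq|C|+13k\ell.
\end{equation}
Take any $B\in\mathcal{B}$. Lemma \ref{lem: protect}, applied at $(B,B)$, gives $v_B(Y)\geq y-4k\ell$. As $B$ is disjoint from $U\setminus C$, we have $Y\cap B=Y'\cap B$, and hence
\[ d|Y'\cap B|=v_B(Y)-|Y|\geq d|C|-16k\ell. \]
Together with \eqref{eq: size of Y}, this gives $d|Y'\setminus B|\leq13kd\ell+16k\ell\leq16k^2\ell$.

The set $Y'$ does not depend on $B$, so we may average over $B\in\mathcal{B}$ to get $d\sum_{e\in Y'}(1-\pi(e))\leq16k^2\ell$. Each $e\notin\Gamma$ has $1-\pi(e)>\eta$, so $d|Y'\setminus\Gamma|\leq16k^2\ell/\eta$. Finally, for any $B\in\mathcal{B}$ we have $Y\cap(B\setminus\Gamma)\subseteq Y'\setminus\Gamma$, and thus
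\[ v_\Gamma(Y)\geq v_B(Y)-d|Y'\setminus\Gamma|\geq y-4k\ell-16k^2\ell/\eta\geq y-E. \]

\item Now let $Y=F_1(\Lambda,V)$ and $Y'=Y\setminus C$. Take any $B\in\mathcal{B}$. By (R1), $|V\setminus F_2(B,B)|\leq\ell$. Lemma \ref{lem: protect} with the agents exchanged gives $v_B(F_2(\Lambda,V))\geq v_B(V)-4k\ell$, and therefore $v_B(Y)\leq y+4k\ell$.

Since $\Lambda\setminus V=C$, Observation \ref{obs: exchange} shows that $|C\setminus Y|\leq\ell$ or $Y'=\emptyset$. In the first case,
\[ d|Y'\cap B|=v_B(Y)-|Y|-d|Y\cap C|\leq(y+4k\ell)-(|U|-12k\ell)-d(|C|-\ell)=(16k+d)\ell. \]
So $d|Y'\cap B|\leq16k^2\ell$ in both cases.

Averaging over $B\in\mathcal{B}$ gives $d\sum_{e\in Y'}\pi(e)\leq16k^2\ell$, and hence $d|Y'\cap\Lambda|\leq16k^2\ell/\eta$. For any $B\in\mathcal{B}$ we have $Y\cap(\Lambda\setminus B)\subseteq Y'\cap\Lambda$, because $C\subseteq B$. Thus
\[ v_\Lambda(Y)\leq v_B(Y)+d|Y'\cap\Lambda|\leq y+4k\ell+16k^2\ell/\eta\leq y+E.\qedhere \]
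\end{enumerate}
\end{proof}

The same amount $y$ cannot be a fair share at both profiles if $v_\Lambda(M)$ is much larger than $v_\Gamma(M)$. We next show that such a class exists when the bundles of agent $1$ are small.

\begin{lemma}
\label{lem: large class}
Suppose that $|F_1(B,B)|\leq xm$ for all $B$, where $x\leq1/2$. Then some class satisfies
\[ |\Lambda\setminus\Gamma|\geq\left(1-\frac{\varphi(x)}{1-H(\eta)}\right)m. \]
\end{lemma}
\begin{proof}
There are at most $2^{H(x)m}$ choices of $U$, and at most $2^{xm}$ choices of $C$ for each of them. Hence some class $\mathcal{B}$ has $\log_2|\mathcal{B}|\geq m-\varphi(x)m$. Let $z=m-|\Lambda\setminus\Gamma|$. Each of the $z$ goods outside $\Lambda\setminus\Gamma$ has $\pi(e)\leq\eta$ or $\pi(e)\geq1-\eta$, and so $H(\pi(e))\leq H(\eta)$. By \eqref{eq: entropy},
\[ m-\varphi(x)m\leq(m-z)+H(\eta)z. \]
This rearranges to $z\leq\varphi(x)m/(1-H(\eta))$.
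\end{proof}

\paragraph{The Lower Bound.} Combining the last two lemmas gives an explicit trade-off between the weights and the approximation factor.

\begin{theorem}[Quantitative Form of Theorem \ref{thm: lower bound}]
\label{thm: quantitative}
Let $k>1$, $0<\alpha\leq1$ and $0<w<\alpha/2$ satisfy
\begin{equation}
\label{eq: hypothesis}
\alpha^2>\frac1k+\left(1-\frac1k\right)\varphi\!\left(\frac{w}{\alpha}\right).
\end{equation}
Then there is $\delta=\delta(k,\alpha,w)>0$ with the following property. If $n\geq2$, $w_1/(w_1+w_2)=w$, $\sum_{j\geq3}w_j\leq\delta$, $m\geq1$ and $c\leq\delta m/n$, then no deterministic mechanism for values in $\{1,k\}$ is PO, $\delta m$-truthful and $\alpha$-WEF$c$.
\end{theorem}
\begin{proof}
Let $r=w/(1-w)$, so that $r=w_1/w_2<1$. By \eqref{eq: hypothesis} and continuity, we can choose $\eta\in(0,1/2)$ and then $\delta\in(0,1/2)$ so small that $x=(w+35k^2\delta)/\alpha$ is at most $1/2$ and
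\begin{equation}
\label{eq: choice}
\alpha^2>\frac1k+\left(1-\frac1k\right)\frac{\varphi(x)}{1-H(\eta)}+\frac{600k^2\delta}{\alpha r\eta}.
\end{equation}
Suppose that a mechanism with the three properties exists. Fix the reports of agents $3,\ldots,n$ to be $\emptyset$, and let $F_1(A,B)$ and $F_2(A,B)$ be the bundles of agents $1$ and $2$. Put $\ell=5k\delta m/\alpha$.

We first check that $F$ is $\ell$-regular. Property (R2) holds because $\delta m\leq\ell$, and (R3) follows from PO. For (R1), note that agent $2$ has value at most $km$ and weight $w_2\geq(1-w)(1-\delta)\geq1/4$. Her fairness condition toward an agent $j\geq3$ gives $|X_j|-c\leq4kmw_j/\alpha$. So agents $3,\ldots,n$ together hold at most $nc+4k\delta m/\alpha\leq\ell$ goods.

Removing $c$ goods lowers a value by at most $kc\leq\ell$. The fairness conditions between agents $1$ and $2$ therefore imply, for all $A$ and $B$,
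\begin{align}
v_A(F_1(A,B))&\geq\alpha r\,\bigl(v_A(F_2(A,B))-\ell\bigr),\label{eq: fair 1}\\
r\,v_B(F_2(A,B))&\geq\alpha\,\bigl(v_B(F_1(A,B))-\ell\bigr).\label{eq: fair 2}
\end{align}
At $(\emptyset,\emptyset)$, inequality \eqref{eq: fair 2} gives $r(m-q_1)\geq\alpha(q_1-\ell)$. Hence
\[ q_1\leq\frac{r}{r+\alpha}\,m+\ell\leq\frac{w}{\alpha}\,m+\ell. \]
By Lemma \ref{lem: quotas}, agent $1$ never receives more than $wm/\alpha+7k\ell=xm$ goods.

Take the class given by Lemma \ref{lem: large class}, and let $V$ and $E$ be as in Lemma \ref{lem: two profiles}. Note that $E\geq(k+1)\ell$. Put
\[ a=v_\Gamma(M)-y,\qquad b=v_\Lambda(M)-y. \]
At the profile $(U,\Gamma)$, agent $2$ values the bundle of agent $1$ at $y-E$ or more, so she values her own at $a+E$ or less. Inequality \eqref{eq: fair 2} gives
\begin{equation}
\label{eq: first profile}
r(a+E)\geq\alpha(y-2E).
\end{equation}
At the profile $(\Lambda,V)$, agent $1$ values her own bundle at $y+E$ or less. By (R1), she values the bundle of agent $2$ at $b-E-k\ell$ or more. Inequality \eqref{eq: fair 1} gives
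\begin{equation}
\label{eq: second profile}
y+E\geq\alpha r(b-2E).
\end{equation}
Since $\alpha,r\leq1$, inequality \eqref{eq: second profile} implies $y-2E\geq\alpha rb-5E$. Substituting this into \eqref{eq: first profile} gives $a\geq\alpha^2b-6E/r$. Using $b\leq km$, we obtain
\[ d\,|\Lambda\setminus\Gamma|=b-a\leq(1-\alpha^2)km+\frac{6E}{r}. \]
Divide by $km$, and use Lemma \ref{lem: large class} and $E=100k^3\delta m/(\alpha\eta)$:
\[ \left(1-\frac1k\right)\left(1-\frac{\varphi(x)}{1-H(\eta)}\right)\leq1-\alpha^2+\frac{600k^2\delta}{\alpha r\eta}. \]
This contradicts \eqref{eq: choice}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: lower bound}]
If $\alpha^2>1/k$, then \eqref{eq: hypothesis} holds for all sufficiently small $w>0$. Fix such a $w$ and take $\delta$ from Theorem \ref{thm: quantitative}. Give weight $\delta/n$ to each agent $j\geq3$, and divide the remaining weight between agents $1$ and $2$ in the ratio $w:(1-w)$. The first assertion then holds with the constant $\delta/n$. For $\alpha=1$, condition \eqref{eq: hypothesis} reads $\varphi(w)<1$, that is, $w<w^*$. This gives the second assertion.
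\end{proof}

\subsection{The Quota Algorithm}

Algorithm \ref{alg: quota} is a serial dictatorship with quotas, a classical truthful rule \cite{Papai00}. Its quotas come from Adams's apportionment method \cite{BalinskiY01}, which also underlies the weighted picking sequence of \cite{ChakrabortyISZ21}. The only new ingredient is the choice of the numbers to which we apply the method: for Theorem \ref{thm: upper bound} we use $\hat w_i=w_ik^{i/n}$. In statements about running time, $k$ and the weights are rational.

\begin{algorithm}[tb]
\caption{Serial Dictatorship with Quotas}
\label{alg: quota}
\begin{algorithmic}[1]
\REQUIRE Reported types $A_1,\ldots,A_n$ and positive numbers $\hat w_1,\ldots,\hat w_n$ that do not depend on the reports.
\STATE $q_i\gets0$ for all $i\in N$.
\FOR{$t=1,\ldots,m$}
\STATE Increase $q_i$ by one for the agent $i$ of smallest index among those minimizing $q_i/\hat w_i$.
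\ENDFOR
\STATE Among the allocations with $|X_i|=q_i$ for all $i$, find one that lexicographically maximizes $(|X_1\cap A_1|,\ldots,|X_n\cap A_n|)$.\label{line: lex}
\RETURN $X$.
\end{algorithmic}
\end{algorithm}

\paragraph{The Properties of Algorithm \ref{alg: quota}.} For all $i,j\in N$, the quotas satisfy
\begin{equation}
\label{eq: Adams}
\frac{q_i}{\hat w_i}\geq\frac{q_j-1}{\hat w_j}.
\end{equation}
This is trivial if $q_j=0$. Otherwise it follows from the choice made when $q_j$ was last increased.

\begin{lemma}
\label{lem: truthful and fPO}
Algorithm \ref{alg: quota} is truthful and fPO.
\end{lemma}
\begin{proof}
Let $X$ be the output when agent $i$ reports her type $A_i$, and let $X'$ be the output when she alone misreports. The feasible allocations in line \ref{line: lex} and the first $i-1$ objectives are the same in both runs. So $X'$ attains the same values of these objectives as $X$, and the optimality of $X$ gives $|X'_i\cap A_i|\leq|X_i\cap A_i|$. Both bundles have size $q_i$, so agent $i$ does not gain.

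For efficiency, call a good \emph{matched} if its owner in $X$ likes it. Draw an arc $i\to j$ if $i$ likes a matched good of $j$. Let $S$ consist of the agents who own an unmatched good and all agents reachable from them.

We claim that no agent in $S$ likes an unmatched good. Otherwise there is a simple path $i_0\to\cdots\to i_s$, with $s\geq0$, such that $i_0$ owns an unmatched good and $i_s$ likes an unmatched good $e$. Take all unmatched goods away from their owners. Move one matched good backward along each arc to the agent who likes it, and give $e$ to $i_s$. Agent $i_0$ now has one more liked good and is still within her quota, while every other agent has as many liked goods as before. Filling the quotas with the remaining goods contradicts the choice of $X$.

Set $\beta_i=k$ for $i\in S$ and $\beta_i=1$ for $i\notin S$. For a matched good owned by an agent in $S$, the owner has $\beta_iv_i(e)=k^2$, the largest possible value. For any other good the owner has $\beta_iv_i(e)=k$. No agent in $S$ likes such a good, by the claim if it is unmatched and by the definition of $S$ if it is matched. Thus $\beta_jv_j(e)\leq k$ for every $j$, and Lemma \ref{lem: fPO} applies.
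\end{proof}

\begin{lemma}
\label{lem: approximation}
With $\hat w_i=w_ik^{i/n}$, the output of Algorithm \ref{alg: quota} is $k^{-(n-1)/n}$-WEFX.
\end{lemma}
\begin{proof}
Let $\alpha=k^{-(n-1)/n}$, $i\neq j$ and $e\in X_j$. By \eqref{eq: Adams}, $q_i/w_i\geq k^{(i-j)/n}(q_j-1)/w_j$.

If $i>j$, then
\[ \frac{v_i(X_i)}{w_i}\geq\frac{q_i}{w_i}\geq k^{1/n}\cdot\frac{q_j-1}{w_j}\geq k^{1/n-1}\cdot\frac{v_i(X_j\setminus\{e\})}{w_j}=\alpha\cdot\frac{v_i(X_j\setminus\{e\})}{w_j}. \]

If $i<j$, then $X_i\subseteq A_i$ or $X_j\cap A_i=\emptyset$, since otherwise an exchange between $i$ and $j$ would improve the objective in line \ref{line: lex}. Put $\mu=k$ in the first case and $\mu=1$ in the second. Agent $i$ values each good of $X_i$ at $\mu$ or more, and each good of $X_j$ at $\mu$ or less. Hence
\[ \frac{v_i(X_i)}{w_i}\geq\frac{\mu q_i}{w_i}\geq\alpha\cdot\frac{\mu(q_j-1)}{w_j}\geq\alpha\cdot\frac{v_i(X_j\setminus\{e\})}{w_j}.\qedhere \]
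\end{proof}

\paragraph{The Running Time of Algorithm \ref{alg: quota}.} The ratios $q_i/\hat w_i$ can be compared exactly through their $n$-th powers, which are rational numbers of polynomial length. For line \ref{line: lex}, create $q_i$ copies of agent $i$. Join each copy to every good, with edge weight $(m+1)^{n-i}$ if $i$ likes the good and $0$ otherwise. A maximum-weight perfect matching is lexicographically optimal and can be found deterministically in polynomial time.

Together with Lemmas \ref{lem: truthful and fPO} and \ref{lem: approximation}, this proves Theorem \ref{thm: upper bound}. Applying Theorem \ref{thm: lower bound} with $m\geq c/\delta$, we arrive at the tight bound.

\begin{corollary}
\label{cor: tight}
Let $n=2$, $k>1$ and $0<\alpha\leq1$. Deterministic, truthful, PO and $\alpha$-WEFX mechanisms for values in $\{1,k\}$ exist for all weights and all $m$ if and only if $\alpha\leq1/\sqrt{k}$. The same is true with fPO in place of PO, and with WEF$c$ in place of WEFX for any fixed $c\geq1$.
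\end{corollary}

\subsection{The Role of Randomization}

A randomized mechanism is \emph{truthful in expectation} if no misreport raises an agent's expected value. The following is a simple weighted counterpart, for two agents, of the result of Bu and Tao \cite{BuT24}. It shows that the word ``deterministic'' cannot be dropped from Theorem \ref{thm: lower bound}.

\begin{proposition}
\label{prop: randomized}
For two agents with any weights and values in $\{1,k\}$, there is a mechanism that is truthful in expectation and whose outcomes are all fPO and WEF$c$, where $c=\lceil 2k/\min\{w_1,w_2\}\rceil$.
\end{proposition}
\begin{proof}
Let $q_1=\lfloor w_1m\rfloor$ and $q_2=m-q_1$. Given reports $(A,B)$, define the score $s(e)\in\{-1,0,1\}$ by $v_A(e)/v_B(e)=k^{s(e)}$. Sort the goods by decreasing score, break ties by a uniformly random order drawn in advance, and give the first $q_1$ goods to agent $1$ and the rest to agent $2$.

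For a fixed order this is a form of approval voting, which is known to be truthful (see, e.g., \cite{Peters18}). Indeed, a lie by agent $1$ cannot raise the score of a liked good or lower that of an unliked good. To gain, she would need a liked good outside her bundle to overtake an unliked good inside it, which is therefore impossible. Agent $2$ is symmetric.

The number of goods of each score that agent $1$ receives is not random. Suppose that there are goods of score $0$, and that she receives a fraction $\theta$ of them. We redraw this part of her bundle as follows. Round $\theta|A\cap B|$ up or down at random, preserving its expectation, and give her that many uniformly random goods of $A\cap B$. Complete the part with uniformly random goods of $M\setminus(A\cup B)$. The number of goods needed for this is a rounding of $\theta|M\setminus(A\cup B)|$, so the step is feasible. Each good goes to agent $1$ with the same probability as before, so the mechanism remains truthful in expectation.

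In each outcome, some $s^*\in\{-1,0,1\}$ satisfies $s(e)\geq s^*$ on $X_1$ and $s(e)\leq s^*$ on $X_2$. Lemma \ref{lem: fPO} with $\beta=(1,k^{s^*})$ gives fPO.

The probability that a good goes to agent $1$ is a nondecreasing function of its score. Goods in $A$ have score at least $0$ and the others have score at most $0$. So the expectation of $|X_1\cap A|$ is at least $q_1|A|/m$, and each outcome is within $1$ of this expectation. Since $|q_1/m-w_1|\leq1/m$, every outcome satisfies
\[ v_A(X_1)\geq\frac{q_1}{m}\,v_A(M)-d\geq w_1v_A(M)-2k,\qquad v_A(X_2)\leq w_2v_A(M)+2k. \]
Removing $\min\{c,|X_2|\}$ goods from $X_2$ either empties it or leaves value at most $w_2v_A(M)+2k-2k/w_1=w_2\bigl(v_A(M)-2k/w_1\bigr)$. In both cases agent $1$ has no weighted envy. The same argument applies to agent $2$.
\end{proof}

\section{Truthfulness and WEQX}
\label{sec: WEQX}

Equitability compares the values of different agents, so it distinguishes the types $M$ and $\emptyset$. These two types rank bundles in the same way, and this alone gives the lower bound in Theorem \ref{thm: WEQX}.

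\begin{lemma}
\label{lem: WEQX lower}
Let $n=2$ and $\alpha>1/k$. If a deterministic truthful mechanism is $\alpha$-WEQX, then
\[ m\leq\frac{\alpha k}{\alpha k-1}\left(\frac1{w_1}+\frac1{w_2}\right). \]
\end{lemma}
\begin{proof}
Let $q_1,q_2$ be the bundle sizes at $(\emptyset,\emptyset)$. The types $M$ and $\emptyset$ both rank bundles by size. By truthfulness, agent $1$ receives $q_1$ goods at $(M,\emptyset)$, and agent $2$ receives $q_2$ goods at $(\emptyset,M)$. In each case the other agent receives the remaining goods. Fairness at these two profiles gives
\[ \frac{q_2}{w_2}\geq\alpha k\cdot\frac{q_1-1}{w_1},\qquad\frac{q_1}{w_1}\geq\alpha k\cdot\frac{q_2-1}{w_2}. \]
Adding them yields $(\alpha k-1)(q_1/w_1+q_2/w_2)\leq\alpha k(1/w_1+1/w_2)$. The lemma follows since $m\leq q_1/w_1+q_2/w_2$.
\end{proof}

\begin{lemma}
\label{lem: WEQX upper}
With $\hat w_i=w_i$, the output of Algorithm \ref{alg: quota} is $(1/k)$-WEQX.
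\end{lemma}
\begin{proof}
For $i\neq j$ and $e\in X_j$, inequality \eqref{eq: Adams} gives
\[ \frac{v_i(X_i)}{w_i}\geq\frac{q_i}{w_i}\geq\frac{q_j-1}{w_j}\geq\frac1k\cdot\frac{v_j(X_j\setminus\{e\})}{w_j}.\qedhere \]
\end{proof}

Theorem \ref{thm: WEQX} follows from Lemmas \ref{lem: truthful and fPO}, \ref{lem: WEQX lower} and \ref{lem: WEQX upper} and the running time of Algorithm \ref{alg: quota}.

\section{Conclusion}
\label{sec: conclusion}

We have examined what becomes of the two guarantees of Liu and Zhang \cite{LiuZ26} when the allocation must come from a deterministic, truthful and Pareto optimal mechanism.
\begin{enumerate}
\item \textbf{Envy-Freeness.} For two agents, the best WEFX factor that can be guaranteed for all weights is $1/\sqrt{k}$. No larger number of agents admits a better guarantee, and allowing the removal of a fixed number of goods does not help.
\item \textbf{Equitability.} For two agents with any weights, the best WEQX factor that can be guaranteed for all $m$ is $1/k$.
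\end{enumerate}

\paragraph{Future Directions.} The counting argument needs unequal weights. For two agents whose weights are both at least $w^*$, we do not know whether a deterministic truthful and PO mechanism can be WEF1, or whether it can be WEFX when $k\leq2$. In particular, our results do not show that the equal-weight EF1 mechanism of \cite{BuT24} needs randomness. For $n\geq3$, our lower bound gives very small weights to all but two agents, and the optimal factor is only known to lie between $k^{-(n-1)/n}$ and $k^{-1/2}$. Finally, we use Pareto optimality only to rule out unallocated goods and exchanges of single goods. It would be interesting to know whether the bound $1/\sqrt{k}$ holds with no efficiency requirement.

\appendix

\section{A Counterexample with One Contested Good}
\label{sec: counterexample}

Both parts of Theorem \ref{thm: counterexample} use the two profiles in Table \ref{tab: counterexample}. By Corollary \ref{cor: quotas}, a deterministic truthful and PO mechanism gives agent $i$ the same number $q_i$ of goods at both.

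\begin{table}[ht]
\centering
\caption{Two profiles at which the bundle sizes must agree.}
\label{tab: counterexample}
\begin{tabular}{l c c c c}
\hline
 & $e_1$ & $e_2$ & $\cdots$ & $e_m$\\
\hline
Profile I (both agents) & $1$ & $1$ & $\cdots$ & $1$\\
Profile II (both agents) & $k$ & $1$ & $\cdots$ & $1$\\
\hline
\end{tabular}
\end{table}

\begin{proof}[Proof of Theorem \ref{thm: counterexample}]
For the first part, let $\varepsilon=\min\{w_1,w_2\}\cdot\min\{1,k-2\}>0$. By Dirichlet's approximation theorem, there are arbitrarily large $m$ such that $w_1m$ is at distance less than $\varepsilon$ from an integer. Choose one with $w_1m\geq3$ and $w_2m\geq3$, and suppose that the mechanism is WEFX. Put
\[ \Delta=w_2q_1-w_1q_2=q_1-w_1m. \]
WEFX at Profile I gives $-w_1\leq\Delta\leq w_2$. Every nonzero integer is at distance at least $\varepsilon$ from this interval, so $|\Delta|<\varepsilon$. In particular, $q_1,q_2\geq2$.

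Exchanging the agents changes only the sign of $\Delta$, so we may assume that agent $1$ receives $e_1$ at Profile II. After the removal of one of her other goods, her bundle is worth $k+q_1-2$. WEFX for agent $2$ thus requires
\[ \frac{q_2}{w_2}\geq\frac{k+q_1-2}{w_1}, \]
that is, $-\Delta\geq(k-2)w_2\geq\varepsilon$. This is a contradiction.

For the second part, suppose that the mechanism is $\alpha$-WEFX. Let $i$ be the agent who receives $e_1$ at Profile II, and let $j$ be the other agent. If $q_i=1$, then $q_j=t+1$, and the condition for agent $i$ at Profile I gives $1\geq\alpha t$. If $q_i\geq2$, then agent $j$ has value $q_j\leq t$ at Profile II. The bundle of agent $i$ is still worth at least $k$ after a good other than $e_1$ is removed, so $t\geq\alpha k$. In either case, $\alpha\leq\max\{1/t,\,t/k\}$.
\end{proof}

\end{document}
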